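# The Optimal Memory for Seeking the Best Sink Equilibrium via Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed strict best response dynamics (SBRD) can make the sink equilibrium with the largest cycle-based metric stochastically stable. The known construction stores more than $2LJ_{\max}/\delta_0$ joint strategies, where $L$ bounds the cycle lengths, $J_{\max}$ bounds the payoffs, and $\delta_0$ is a known lower bound on the gap between the two best metrics. We determine the memory that is needed when no gap is known: it is $(1+o(1))\ln L/\ln\ln L$. With this memory, a regular perturbation of the same dynamics selects exactly the optimal sink equilibria, whether or not the optimum is unique. Conversely, for large $L$, no regular perturbation based on local information succeeds with memory at most $\ln L/\ln\ln L$. When a gap or a tolerance $\delta$ is given, memory $O(\ln\ln L+\ln(2+J_{\max}/\delta))$ suffices.

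## I. Introduction

*Motivation and problem description:* When reinforcement learners take turns playing best responses, their joint policy eventually enters a sink equilibrium [2], inside which it may cycle forever. Yan, Duan, Shi, Zhong, Marden and Bullo [1] score a sink equilibrium by the average performance of its worst cycle. They seek the best one with a training system that remembers the last $m$ joint strategies and occasionally explores.

Their main result [1, Theorem 22] assumes that the best sink equilibrium is unique and leads the others by a known $\delta_0>0$. The exploration rate is tuned to some $\delta<\delta_0$ and to the number of sink equilibria. The best sink equilibrium is then selected if
$$m\ge \frac{2LJ_{\max}}{\delta_0-\delta}.\tag{1}$$
If $\delta_0$ is unknown, a similar memory gives approximate selection [1, Theorem 24]. The authors point out that $L$ can be very large and that $\delta_0$ can be hard to obtain. We ask whether exact selection is possible without $\delta_0$, and how much memory it takes.

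*Literature review:* Response graphs are used for policy evaluation in [3] and, for symmetric two-player games, in [4]. Welfare guarantees for sink equilibria are studied in [2], [5]. Young's theory of stochastic stability [6] has been used to select efficient pure equilibria [7], efficient action profiles [8], and equilibria of stochastic games [9]. We borrow from [7], [8] the device of restarting at a rate governed by welfare. We know of no improvement of (1) in this literature.

Bergin and Lipman [10] show that state-dependent mutations can select any invariant distribution of the unperturbed process. Those mutations may be fitted to the game, whereas our rules must serve all games at once. The recall needed for uncoupled convergence to a Nash equilibrium is studied in [11], [12], and our use of a repeated profile as a signal follows these works.

Our constructions also use pebble automata on graphs [13] and the inductive counting of Immerman [14] and Szelepcsényi [15], which Etessami and Immerman [16] applied to order reachable nodes. The lower bound uses the pigeonhole argument of Siegel's lemma. It removes the dependence on strategy names by Ramsey's theorem, in the manner of Yao [17].

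*Contributions:* We keep the history states, the unperturbed dynamics and the solution concept of [1], and redesign the perturbation.

1. Memory $(1+o(1))\ln L/\ln\ln L$ suffices to select exactly the optimal sink equilibria (Theorem 10). The rule needs no gap, no uniqueness, and no knowledge of the number of sink equilibria.
2. With a known gap or a tolerance, the memory in (1) can be replaced by one that is doubly logarithmic in $L$ and logarithmic in $J_{\max}/\delta$ (Theorem 11).
3. The first bound is optimal, including its leading constant (Theorem 14). The lower bound covers all local rules, a class that contains our rules and those of [1]. It holds even if success is required only when the optimum is unique.

*Paper organization:* Section II recalls the metric, and Section III describes the training system. Section IV constructs the perturbations. Section V proves the lower bound, and Section VI concludes.

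*Notation:* We write $[q]=\{1,\dots,q\}$. For joint strategies $s$ and $s'$, $\operatorname{dist}(s,s')$ is the number of agents whose strategies differ.

## II. Preliminaries

### A. Meta Games

A meta game has $n$ agents, a finite joint strategy space $\mathcal S=\mathcal S^1\times\dots\times\mathcal S^n$, and payoffs $J=(J^1,\dots,J^n):\mathcal S\to\mathbb R^n$. In reinforcement learning, $\mathcal S^i$ consists of agent $i$'s stationary deterministic policies in a stochastic game. Every finite game arises in this way from a stochastic game with one state.

Let $B^i(s^{-i})$ be the set of best responses of agent $i$ to the others' strategies. Given weights $w^i\ge0$ with sum one, the performance of $s$ is $W(s)=\sum_iw^iJ^i(s)$.

### B. Sink Equilibria and Policy Evaluation

The *strict best response graph* has an edge from $s$ to $(t^i,s^{-i})$ whenever $t^i\in B^i(s^{-i})$ and $s^i\notin B^i(s^{-i})$. Let $\mathrm{Out}(s)$ be the set of out-neighbors of $s$. It is empty exactly when $s$ is a pure Nash equilibrium (PNE).

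A *cycle* $C$ is a simple directed cycle or a single PNE. Its length $|C|$ is its number of nodes, and $W(C)$ is the average of $W$ over them.

**Definition 1 (Sink equilibrium and cycle-based metric [1], [2]).** The sink equilibria $Q_1,\dots,Q_v$ are the strongly connected components with no outgoing edge. The metric $M_c(Q_i)$ is the minimum of $W(C)$ over the cycles in $Q_i$. We put $M^*=\max_iM_c(Q_i)$, and call $Q_i$ *optimal* if $M_c(Q_i)=M^*$.

A closed walk splits into cycles. Hence every closed walk $s_0,s_1,\dots,s_k=s_0$ in $Q_i$ satisfies
$$\frac1k\sum_{t=1}^kW(s_t)\ge M_c(Q_i).\tag{2}$$

**Assumption 2 (Payoff and cycle bounds).** All payoffs lie in $[0,J_{\max}]$, and every cycle in a sink equilibrium has length at most $L$, where $L\ge4$.

The designer knows $\mathcal S$, the weights, $J_{\max}$ and $L$. The choice $L=\max\{4,|\mathcal S|\}$ is always valid.

## III. Training System and Local Rules

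### A. Unperturbed Dynamics

A *history state* is $h=(s_1,\dots,s_m)\in\mathcal S^m$. To *append* $s'$ is to replace $h$ by $(s_2,\dots,s_m,s')$.

The unperturbed SBRD $P^0$ of [1] appends $s_m$ if $s_m$ is a PNE. Otherwise it draws an agent uniformly. If that agent can improve, it switches to a uniformly drawn best response, and the resulting joint strategy is appended. If it cannot, $h$ stays unchanged.

The recurrent classes of $P^0$ are $Y_1,\dots,Y_v$, where $Y_i$ consists of the walks with $m$ nodes in $Q_i$. If $Q_i$ is a PNE, $Y_i$ consists of the constant history.

### B. Background on Finite Markov Chains

**Definition 3 (Regular perturbation [6]).** A family $P^\epsilon$ is a regular perturbation of $P^0$ if it is irreducible and aperiodic for small $\epsilon>0$, it converges to $P^0$ as $\epsilon\to0$, and each entry is either identically zero or asymptotic to $c\epsilon^r$ with $c>0$ and $r\ge0$. The exponent $r$ is the *resistance* of the transition. A zero entry has resistance $\infty$.

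Let $\pi^\epsilon$ be the stationary distribution. A state $h$ is *stochastically stable* if $\lim_{\epsilon\to0}\pi^\epsilon_h>0$. Let $r_{ij}$ be the least total resistance of a path from $Y_i$ to $Y_j$. Let $\gamma_i$ be the least weight of a spanning tree on $[v]$ directed toward $i$, with these numbers as edge weights.

**Lemma 4 (Stochastic potential [6, Appendix]).** The stochastically stable states are exactly those in the classes $Y_i$ that minimize $\gamma_i$. Moreover, by the tree formula used there, $\pi^\epsilon_h=\Theta(\epsilon^{\gamma_i-\min_j\gamma_j})$ for $h\in Y_i$.

In particular, if $r_{ij}=\chi_i$ for all $i\ne j$, then $\gamma_i=\sum_j\chi_j-\chi_i$, and the stable classes are those that maximize $\chi_i$.

### C. Local Rules

The memory question is meaningful only if the perturbation cannot inspect the entire game. Define the *local data* of a joint strategy by
$$D(s)=\big(s,\ J(s),\ B^1(s^{-1}),\dots,B^n(s^{-n})\big).$$

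**Definition 5 (Local rule).** A local rule with memory $m$ assigns a regular perturbation of $P^0$ to each game on $\mathcal S$ that satisfies Assumption 2. Each transition either keeps $h$ or appends a strategy. The probability of changing $h$ by appending $s'$ is a function, common to all the games, of $\epsilon$ and
$$\omega=\big(D(s_1),\dots,D(s_m),s',\sigma\big),\qquad \sigma=\big(\operatorname{sign}(J^i(s')-J^i(s_m))\big)_{i\in[n]}.$$
We write $r(\omega)$ for the resistance, with $r(\omega)=\infty$ if $\omega$ never occurs. The rule *succeeds* if, in every such game with a unique optimal sink equilibrium $Q_i$, the stochastically stable set is $Y_i$.

Thus a rule may use the names, payoffs and best responses of all stored strategies, with no continuity or symmetry requirement. It may also test which agents prefer a candidate before storing it. For each choice of its feasible function, the perturbed SBRD of [1] is a local rule.

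The rules below read best response sets only at the newest entry $s_m$. These are the sets from which $P^0$ already samples.

## IV. Multi-Agent Policy Seeking

In this section we rescale the payoffs so that $J_{\max}=1$. Our aim is to make the least resistance of leaving $Q_i$ equal to $3+M_c(Q_i)$.

A long cycle does not fit in the memory, so we spread this resistance over a traversal of the cycle. That requires counting. However, we cannot record a number by appending an arbitrary strategy, since the dynamics could continue from that strategy and leave $Q_i$ cheaply. We therefore write all data with strategies already known to lie in $Q_i$.

### A. Perturbed Strict Best Response Dynamics with Replay

We first describe the computations that the memory will carry.

**Definition 6 (Machine).** A machine has a finite control set $Z$ and $\kappa$ pebbles. A *configuration* is $(k,z,x_1,\dots,x_\kappa)$, where $z\in Z$, the $x_j\in\mathcal S$ are the pebble positions, and $k\in\{0,\dots,k_{\max}\}$ never changes. It is *initial* if $z=z_0$ and all pebbles coincide, and *accepting* if $z=z_*$, where $z_*\ne z_0$.

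An *instruction* consults the position $u$ of one pebble. It updates $z$ to a state other than $z_0$, and may move one pebble onto another pebble or onto an element of $\mathrm{Out}(u)$. Its legality depends only on the two configurations, $u$ and $\mathrm{Out}(u)$. Its *cost* depends only on the two configurations and the payoffs at their pebbles, and is at least a constant $\theta\in(0,1]$.

An *accepting run* is a sequence of legal instructions from an initial configuration to an accepting one. Machines are nondeterministic, and a computation *fails* if it cannot continue.

Call a pair of consecutive entries of a history a *move*. It is a *repeat*, a *unilateral move* or a *jump* according as the entries are at distance $0$, $1$ or at least $2$. A *dictionary* is a directed path $d_1,\dots,d_{4b}$ of distinct nodes in the strict best response graph, with $b\ge4$.

**Lemma 7 (Moves through a dictionary).** For every dictionary and all $x,y\in\mathcal S$:

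(i) among any four consecutive entries, one is at distance at least $2$ from $x$;

(ii) there is a sequence of exactly eight moves from $x$ to $y$, each an edge or a jump, whose intermediate strategies are in the dictionary.

*Proof.* An agent that has just played a best response cannot improve. Consecutive edges therefore belong to different agents, and $\operatorname{dist}(d_t,d_{t+2})=2$.

Regarding (i), suppose all four entries are within distance $1$ of $x$. None equals $x$, because each is at distance $2$ from another of the four. So each differs from $x$ in exactly one coordinate. Consecutive entries are at distance $1$, so this coordinate is the same for all four. This contradicts $\operatorname{dist}(d_t,d_{t+2})=2$.

Regarding (ii), use (i) to choose $i\in\{1,\dots,4\}$ and $j\in\{10,\dots,13\}$ such that $(x,d_i)$ and $(d_j,y)$ are jumps. Since $6\le j-i\le12$, we can pass from $d_i$ to $d_j$ in six moves, each raising the index by one (an edge) or two (a jump). ∎

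We now encode configurations. Fix integers $b\ge4$, $g\ge1$ and $f\ge0$ with $b^{gf}>k_{\max}$, and put
$$e=\lceil\log_b(g|Z|)\rceil,\qquad \ell=f+8(4b+\kappa+e)+18.\tag{3}$$
A *block* is a string of $\ell$ strategies with four consecutive parts:

- nine unread positions;
- a *header* of $4b+\kappa+e$ symbols, each preceded by seven unread positions;
- a *chunk* of $f$ symbols;
- nine unread positions.

A string of $g$ blocks is decoded as follows. The first $4b$ symbols of the last header must be distinct. Call them $d_1,\dots,d_{4b}$, and let $d_t$ stand for the base-$b$ digit $\lfloor(t-1)/4\rfloor$. The next $\kappa$ symbols are the pebble positions. The last $e$ symbols are digits that spell a pair $(z,i)\in Z\times\{0,\dots,g-1\}$ in a fixed code.

To read $k$, cut its base-$b$ expansion into $g$ pieces of $f$ digits, numbered modulo $g$. The last chunk gives piece $i$, the preceding chunk gives piece $i-1$, and so on. If any of these readings is undefined, the string encodes nothing. Thus a string encodes at most one configuration. Because the pieces rotate, one new block can change the configuration while preserving $k$.

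Let $m\ge(g+1)\ell$ and $\eta=\theta/(2m)$. Given $h$, let $h^+$ be obtained by appending $s_m$. Define:

- $\mathrm{new}(h)$, the configuration encoded by the last $g\ell$ entries of $h^+$, if any;
- $\mathrm{old}(h)$, the configuration encoded by the $g\ell$ entries of $h^+$ that end $\ell$ positions earlier, if any;
- $N_t(h)$, the number of jumps among the last $t$ moves of $h^+$.

The dynamics are given in Table I. Their only state is $h$.

> **Table I. Perturbed SBRD with replay**
>
> At $h$, each available operation with exponent $a$ is chosen with probability $\epsilon^a/(m+2)$. With the remaining probability, take a step of $P^0$.
>
> 1) **(replay)** For each strategy $s$ in $h$ with $\operatorname{dist}(s,s_m)\ge2$, append $s$, with exponent $\eta$.
>
> 2) **(stamp)** Append $s_m$. This is available in two mutually exclusive cases.
>    - *Opening:* $\mathrm{new}(h)$ is initial. The exponent is $1-\eta N_{g\ell}(h)$.
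>    - *Continuing:* the string encoding $\mathrm{old}(h)$ ends with a repeat, and a legal instruction consulting $s_m$ leads from $\mathrm{old}(h)$ to $\mathrm{new}(h)$. If its cost is $c$, the exponent is $c-\eta N_\ell(h)$.
>
> 3) **(restart)** Append a uniform element of $\mathcal S$. The exponent is the least applicable value among:
>    - $4$;
>    - $3+W(s_m)$, if $s_m$ is a PNE;
>    - $3+\frac1t\sum_{j=m-t+1}^mW(s_j)$, for each $t\ge1$ such that $s_{m-t}=s_m$ and the last $t$ moves are unilateral;
>    - $1$, if $h$ ends with a repeat and its last $g\ell$ entries encode an accepting configuration.

A stamp certifies one instruction, and its exponent refunds the replays used to write the block.

**Lemma 8 (Resistance between recurrent classes).** Table I defines a local rule. Let $\delta\ge0$, and suppose that in every non-singleton sink equilibrium $Q$:

(I) every accepting run started in $Q$ costs at least $1+M_c(Q)$;

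(II) for every cycle $C$ in $Q$ with $|C|\ge4b$, some accepting run started on $C$ costs at most $1+W(C)+\delta$.

Then $r_{ij}=\chi_i$ for all $j\ne i$, where
$$3+M_c(Q_i)\le\chi_i\le3+M_c(Q_i)+\delta.\tag{4}$$

*Proof.* At most $m+1$ operations are available, and all exponents are at least $\eta>0$. Restarts make the chain irreducible and give self-loops at constant histories. Each transition probability is $(1-o(1))P^0_{hh'}$ plus finitely many positive multiples of powers of $\epsilon$. The perturbation is therefore regular, and it uses only local data.

Call a sequence of operations and steps of $P^0$ a *route*. Its cost is the sum of the exponents, with steps of $P^0$ free. Least resistances equal least costs of routes. Let $\chi_i$ be the least cost of a route that starts in $Y_i$ and ends with its first restart.

Before a restart, every stored strategy lies in $Q_i$. A restart can append an element of any $Q_j$, after which $Y_j$ is reached for free. Hence $r_{ij}=\chi_i$.

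If $Q_i=\{s\}$, the history is constant until the first restart and encodes nothing, so $\chi_i=3+W(s)$. Assume from now on that $Q_i$ is not a singleton.

*Lower bound.* Every move in a state of $Y_i$ is an edge. Up to the first restart, therefore, every unilateral move in the history is an edge, every jump was made by a replay, and every repeat was made by a stamp. By (2) and $M_c(Q_i)\le1$, the restart exponent is at least $3+M_c(Q_i)$ unless the last case in Table I applies.

In that case, the last move was a stamp whose new configuration is accepting, so it was a continuing stamp. The repeat $\ell$ moves earlier was also a stamp, and its new configuration is the old configuration of the later stamp. Tracing backward in this way, we reach an opening stamp. The configurations at these stamps form an accepting run started in $Q_i$.

The last $g\ell$ moves up to and including the opening stamp cost at least $1$, because each refunded jump was paid for by a replay. Likewise, the $\ell$ moves ending with each continuing stamp cost at least as much as its instruction. These sets of moves are disjoint. Adding the restart and using (I), the route costs at least $1+(1+M_c(Q_i))+1$.

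*Upper bound.* Take a cycle $C$ with $W(C)=M_c(Q_i)$. If $|C|<4b$, some state of $Y_i$ ends with a full traversal of $C$. A restart there costs at most $3+W(C)$.

Otherwise take the run in (II). Use as dictionary $4b$ consecutive nodes of $C$, beginning at the run's starting node. Start from a state of $Y_i$ that ends with this dictionary. We write $g$ blocks that encode the initial configuration, and then one block per instruction, advancing the chunk number by one in each block.

For an instruction that consults $u$, the block is written as follows.

1. Reach $u$ in eight moves by Lemma 7(ii). Then follow an edge out of $u$, choosing the new pebble position if the instruction moves a pebble into $\mathrm{Out}(u)$.
2. Reach each header symbol in eight moves.
3. Write each digit of the chunk by one replay. By Lemma 7(i), one of the four entries for that digit can be reached by a jump.
4. Reach $u$ in eight moves, and stamp.

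In the first $g$ blocks, $u$ is the starting node. In the first $g-1$ of them, the stamp is replaced by an edge.

Every strategy to be replayed occurs in the current block, in the preceding block, or (for the first block) in the starting dictionary. It is still stored, since $m\ge2\ell$. Edges are free, and each jump is refunded exactly once. The first $g$ blocks thus cost $1$, and each later block costs exactly as much as its instruction. The final restart costs $1$, so the total is at most $3+W(C)+\delta$. ∎

### B. Policy Seeking

To average over a cycle, a machine must know both the cycle's length and the number of steps taken so far. Writing both numbers in dictionary digits would double the leading constant of the memory. The next lemma, an adaptation of inductive counting [14]–[16], lets us keep the second number in a few pebbles.

A *counter of range $R$* holds a number in $\{0,\dots,R-1\}$. It supports reset, copy, equality test, and increment with a test for overflow.

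**Lemma 9 (A counter in one pebble).** Let $R\ge2$, and let one pebble rest at a node $a$ of a sink equilibrium $Q$. A machine can store a counter of range $R$ in a single pebble, and load it back, using $O(1)$ work counters of range $R$, $O(1)$ work pebbles and $O(1)$ program lines. Moreover:

(i) each store or load takes $O(R^5)$ instructions and counter operations;

(ii) a store or load that does not fail is correct;

(iii) if $|Q|\ge R$, each can be carried out without failing.

All implied constants are absolute.

*Proof.* Fix a linear order on $\mathcal S$. Let $V_\tau$ be the set of nodes reachable from $a$ by at most $\tau$ edges. If $|Q|\ge R$, let $v_0<\dots<v_{R-1}$ be the $R$ least elements of the first $V_\tau$ with at least $R$ elements. We give a routine that computes $v_j$ from $j$.

Suppose that counters hold $\tau$ and $c=|V_\tau|<R$, starting with $\tau=0$ and $c=1$. To *scan* $V_\tau$, guess $c$ walks from $a$ in turn, each with at most $\tau$ edges. Fail unless their endpoints are strictly increasing. Some scan does not fail, and every such scan visits exactly the elements of $V_\tau$ as endpoints.

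Given $x$, keep in a pebble the least element above $x$ seen so far in the sets $\{u\}\cup\mathrm{Out}(u)$, as $u$ runs over the endpoints. One scan then finds the least element of $V_{\tau+1}$ above $x$, or shows that there is none. Starting with no lower bound $x$, repeated scans list $V_{\tau+1}$ in increasing order.

If this list reaches $R$ elements, stop and return the one with index $j$, which is $v_j$. Otherwise we have found $c'=|V_{\tau+1}|<R$. If $c'=c$, then $V_\tau=Q$ and $|Q|<R$, and the routine fails. If $c'>c$, repeat with $(\tau+1,c')$.

We always have $\tau<c<R$, so range $R$ suffices. There are at most $R$ stages, each with at most $R$ scans of $O(R^2)$ steps. To store $j$, put the pebble on $v_j$. To load, compute $v_0,v_1,\dots$ until one coincides with the pebble. Claims (i)–(iii) follow. ∎

We can now state the main result on exact selection.

**Theorem 10 (Maximum cycle-based metric without a gap).** There is a function
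$$\bar m(L)=(1+o(1))\frac{\ln L}{\ln\ln L}\qquad(L\to\infty),$$
depending on $L$ alone, with the following property. For every $\mathcal S$, all weights and every $m\ge\bar m(L)$, there is a local rule with memory $m$ such that, in every game satisfying Assumption 2:

(i) a history state is stochastically stable if and only if it lies in $Y_i$ for an optimal $Q_i$;

(ii) a joint strategy is in the memory with positive limiting probability if and only if it lies in an optimal sink equilibrium;

(iii) $\pi^\epsilon(Y_i)=\Theta\big(\epsilon^{(M^*-M_c(Q_i))/J_{\max}}\big)$ for every $i$, as $\epsilon\to0$.

*Proof.* Increasing $L$ only enlarges the class of games, so we may assume that $L$ is large. Put $\lambda=\ln L$, $R=\lceil\exp\sqrt\lambda\rceil$ and $\kappa_0=\lceil\sqrt\lambda\rceil+1$, so that $R^{\kappa_0}>L$.

The machine has $k_{\max}=L$ and fails at once if $k=0$. An *anchor* pebble stays at the starting node. The machine performs $k$ rounds. The first instruction of each round moves a *walker* pebble along an edge. The remaining instructions update the round number and compare it with $k$.

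If $k<R$, the round number is kept in the control state. Otherwise its $\kappa_0$ base-$R$ digits are kept in $\kappa_0$ pebbles by Lemma 9, with the work counters in the control state. The digits are initialized in the first round and are processed one at a time.

A round needs at most $T=O(\kappa_0R^5)$ instructions. A clock in the control state pads every round to exactly $T$ instructions. The last instruction of round $k$ accepts if the walker is on the anchor, and otherwise the machine fails.

Each instruction costs $(1+W(s))/(kT)$, where $s$ is the walker's position after it. Thus we may take $\theta=1/(LT)$. In an accepting run, the walker traces a closed walk $s_0,\dots,s_k$, and the total cost is
$$1+\frac1k\sum_{t=1}^kW(s_t).$$
Condition (I) of Lemma 8 follows from (2).

For condition (II), take $k=|C|$ and let the walker follow $C$. If the digits are kept in pebbles, then $|Q|\ge k\ge R$, so Lemma 9(iii) provides a run that does not fail. Hence (II) holds with $\delta=0$, and $\chi_i=3+M_c(Q_i)$.

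Lemma 4 now gives (i) and, after undoing the rescaling, (iii). Claim (ii) follows because the strategies that occur in states of $Y_i$ are exactly those of $Q_i$.

It remains to count the memory. We have $\kappa=O(\sqrt\lambda)$ and $|Z|=R^{O(1)}$. Choose
$$b=\Big\lceil\frac{\lambda}{(\ln\lambda)^3}\Big\rceil,\qquad g=\lceil\ln\lambda\rceil,\qquad f=\Big\lceil\frac{\ln(L+1)}{g\ln b}\Big\rceil.$$
Then $b^{gf}>L$ and $f\sim\lambda/(\ln\lambda)^2$, while $b$, $\kappa$ and $e$ are all $o(f)$. By (3), $\bar m(L)=(g+1)\ell\sim gf\sim\lambda/\ln\lambda$. ∎

### C. Approximation of the Maximum Metric

If a tolerance is allowed, the exact cycle length need not be stored, and Lemma 9 can be applied recursively.

**Theorem 11 (Known gap or prescribed tolerance).** There is an absolute constant $c_0$ with the following property. For every $\mathcal S$, all weights, every $\delta>0$ and every
$$m\ge c_0\big(\ln\ln L+\ln(2+J_{\max}/\delta)\big),$$
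there is a local rule with memory $m$ such that, in every game satisfying Assumption 2:

(i) every stochastically stable state lies in a class $Y_i$ with $M_c(Q_i)\ge M^*-\delta$;

(ii) if the metric of $Q_i$ exceeds all the others by more than $\delta$, the stochastically stable set is exactly $Y_i$.

*Proof.* Rescale $\delta$ together with the payoffs. Let $R_i=2^{2^i}$ for $0\le i\le I=\lfloor\log_2\log_2L\rfloor$. We build counters of range $R_i$, called counters of level $i$.

Counters of level $0$ are bits of the control state. For $i\ge1$, a pair of counters of level $i-1$ acts as a counter of range $R_{i-1}^2=R_i$. With such pairs as work counters, Lemma 9 stores a counter of level $i$ in one pebble. An operation on counters of level $i$ loads its operands, operates on the pairs, and stores the result.

All counters of a level share one workspace. Each level therefore needs only an absolute number of counters, pebbles and program lines, and the control state records one program line per level. In total this takes $O(I+1)$ pebbles and $2^{O(I+1)}$ control states. By induction, operations of level $i$ are correct unless they fail, and they can be completed if $|Q|\ge R_i$.

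The machine first guesses $i$. Let $T_i=\lceil4/\delta\rceil R_i^2$. Using two counters of level $i$ and a counter of range $\lceil4/\delta\rceil$ in the control state, it moves the walker along $T_i$ edges. It may then move the walker further without counting, and may accept whenever the walker is on the anchor.

Every instruction costs $\theta$, plus $(1+W(s))/T_i$ if it moves the walker to $s$. An accepting run traces a closed walk with at least $T_i$ edges, so (2) gives condition (I) of Lemma 8.

Take $b=4$, $g=1$ and $f=k_{\max}=0$. For a cycle $C$ with $|C|\ge16$, choose $i\le I$ with $R_i\le|C|<R_i^2$. The counters of level $i$ then work. Follow $C$ until the first return to the anchor after at least $T_i$ edges.

The number of instructions in this run is bounded in terms of $L$ and $\delta$ alone. Fix $\theta\le1$ so that $\theta$ times this bound is at most $\delta/2$. The run then costs at most
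$$(1+W(C))\Big(1+\frac{|C|}{T_i}\Big)+\frac\delta2\le1+W(C)+\delta,$$
which is condition (II).

By Lemma 4 the stable classes maximize $\chi_i$, so (4) gives both claims. By (3), the required memory is $2\ell=O(I+1+\ln(2+1/\delta))$. ∎

Under the hypotheses of [1, Theorem 22], taking $\delta=\delta_0/2$ gives the conclusion of that theorem with this memory in place of (1).

## V. A Matching Lower Bound on the Memory

We show that a successful rule must produce many arithmetically unrelated resistances, while a short memory provides too few kinds of transition from which to add them up. In this section we rescale so that $J_{\max}=9$.

### A. Games with Two Sink Equilibria

Let $\mathcal S_q=[q]\times[q]\times\{0,1\}$ with $q\ge L$. Call the elements of $[q]$ *labels* and the third coordinate the *layer*.

Take $T=\{t_1<\dots<t_p\}\subseteq\{3,\dots,q\}$ with $2\le p\le L/2$, and set $t_{p+1}=t_1$. Let $A_T$ consist of the strategies
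$$u_j=(t_j,t_j,0),\qquad u'_j=(t_{j+1},t_j,0),\qquad j\in[p].$$
Both $u_j$ and $u_j'$ have *index* $j$. Let $A_0=\{1,2\}^2\times\{0\}$.

Given $x,y,z\in(0,1)$, put $x_1=y$ and $x_j=x$ for $j>1$. On layer $0$, let $J^3=J^1$ and
$$(J^1,J^2)=\begin{cases}(4+x_j,\ 6+x_j)&\text{at }u_j,\\(6+x_j,\ 4+x_j)&\text{at }u'_j,\\(2+z,\ 8+z)&\text{at }(1,1,0),(2,2,0),\\(8+z,\ 2+z)&\text{at }(2,1,0),(1,2,0),\\(3,\ 3)&\text{elsewhere.}\end{cases}$$
At $(a,b,1)$, let $J^1$ be the indicator of $a\equiv b+1\pmod q$, and let $J^2$ be the indicator of $a=b$. There, let $J^3=0$ if $a,b\in\{1,2\}$, and $J^3=7/2$ otherwise.

The sets $A_T$ and $A_0$ are cycles of lengths $2p$ and $4$ with no outgoing edges. At every other strategy of layer $0$, agent 3 can move to layer $1$. On layer $1$, agents 1 and 2 can reach every $(a,a,1)$. From $(t_1,t_1,1)$ and $(1,1,1)$, agent 3 moves into $A_T$ and $A_0$, respectively.

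Thus every strategy outside the two cycles can reach both of them, and they are the only sink equilibria. Assumption 2 holds, and for any weights,
$$M_c(A_0)=5+z,\qquad M_c(A_T)=5+\mu_p,\qquad \mu_p=x+\frac{y-x}{p}.\tag{5}$$

An *escape* from either cycle is a path of history states that starts in its recurrent class and ends when a strategy outside the cycle is first appended.

**Lemma 12 (Escape resistance).** Suppose that a local rule succeeds on $\mathcal S_q$. Then there is a strictly increasing $\phi:(0,1)\to\mathbb R$ such that, for all $T,x,y$ with $\phi$ continuous at $\mu_p$, the least resistance of an escape from $A_T$ is $\phi(\mu_p)$.

*Proof.* After an escape, the other recurrent class can be reached at zero resistance. The least escape resistances are therefore the two resistances between the classes. They are finite by irreducibility.

The local data on $A_T$ do not depend on $z$. Payoffs on $A_T$ lie in $(4,7)$. Outside $A_T$, the entries $8+z$ exceed $8$ and all other payoffs are at most $7/2$. So in the last step of an escape, the sign vector is a fixed function $\sigma_0(s')$ of the appended strategy. The least escape resistance is thus a number $F(T,x,y)$.

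The local data on $A_0$ depend only on $z$. Payoffs on $A_0$ lie in $(2,3)\cup(8,9)$, the other payoffs on layer $0$ lie in $[3,7]$, and those on layer $1$ are fixed. The sign vectors seen from $A_0$ therefore do not depend on $T,x,y$. The least escape resistance from $A_0$ is thus a number $\phi(z)$.

By Lemma 4 and (5), success implies
$$\phi(z)<F(T,x,y)<\phi(z')\qquad\text{whenever }z<\mu_p<z'.$$
Taking $x=y$ between $z$ and $z'$ shows that $\phi$ is strictly increasing. Letting $z,z'\to\mu_p$ completes the proof. ∎

### B. Relations Between Values of a Monotone Function

We use two classical results [18].

- *Gallai's theorem.* For every finite $V\subset\mathbb Z^2$ and every number of colors, there is an $M$ such that each coloring of $\{0,\dots,M\}^2$ contains a monochromatic set $v+tV$, with $v\in\mathbb Z^2$ and $t$ a positive integer.
- *Ramsey's theorem.* Given $\rho$, a number of colors and a size, every coloring of the $\rho$-subsets of a sufficiently large finite set is constant on the $\rho$-subsets of some set of that size.

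The function $\phi$ need not be smooth. The next lemma handles this by combining Gallai's theorem with the classical differencing method for linear functional equations.

**Lemma 13 (No signed relation).** Let $\phi:(0,1)\to\mathbb R$ be strictly increasing, and let $\mathcal P$ be a set of $n_0\ge2$ primes. There are $x,y\in(0,1)$ such that $\phi$ is continuous at every $\mu_p=x+(y-x)/p$, $p\in\mathcal P$, and
$$\sum_{p\in\mathcal P}c_p\,\phi(\mu_p)\ne0\qquad\text{for all nonzero }c\in\{-1,0,1\}^{\mathcal P}.$$

*Proof.* Suppose not. Let $\Pi=\prod_{p\in\mathcal P}p$ and $\nu_p=\Pi/p$. Call an increasing arithmetic progression in $(0,1)$ *good* if $\phi$ is continuous at all its terms. Since $\phi$ has countably many discontinuities, there are good progressions of every finite length.

Let $(\xi_j)$ be good, and take $x=\xi_a$ and $y=\xi_{a+\Pi b}$. For all integers $a,b\ge0$ for which these terms exist, there is a nonzero $c\in\{-1,0,1\}^{\mathcal P}$ with
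$$\sum_pc_p\,\phi(\xi_{a+\nu_pb})=0.\tag{6}$$

We first show that $\phi$ is a polynomial of degree less than $n_0$ along arbitrarily long good progressions. Color each $(a,b)$ by one such $c$. For any $R$, Gallai's theorem and a long enough progression give a set $\{(a_0+ta,b_0+tb):|a|,|b|\le R\}$ of a single color $c$. With $G_p(j)=\phi(\xi_{a_0+\nu_pb_0+tj})$, we obtain
$$\sum_pc_pG_p(a+\nu_pb)=0\qquad(|a|,|b|\le R).\tag{7}$$

Fix $p_0$ with $c_{p_0}\ne0$. Let $E$ be a positive common multiple of all differences between distinct $\nu_p$. For $p\ne p_0$, translating $(a,b)$ by the integer vector
$$\frac{E}{\nu_{p_0}-\nu_p}\,(-\nu_p,1)$$
preserves $a+\nu_pb$ and raises $a+\nu_{p_0}b$ by $E$. Taking differences of (7) along all these vectors removes every term except that of $p_0$.

Setting $b=0$, we find that the $(n_0-1)$-th difference of $G_{p_0}$ with step $E$ vanishes for $0\le a\le R-R_0$, where $R_0$ is bounded in terms of $\mathcal P$. So $j\mapsto G_{p_0}(Ej)$ is a polynomial of degree less than $n_0$ for $0\le j\le(R-R_0)/E$, as claimed.

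Now take a long good progression with $\phi(\xi_j)=G(j)$, where $G$ is a polynomial of degree $d<n_0$. Strict monotonicity gives $d\ge1$. Apply (6) with $b=1$. If the progression is long enough, the same nonzero $c$ serves at least $n_0$ values of $a$. The polynomial $\sum_pc_pG(a+\nu_p)$ then vanishes identically.

Its coefficient of $a^d$ gives $\sum_pc_p=0$, and its coefficient of $a^{d-1}$ then gives $\sum_pc_p\nu_p=0$. Reducing the last equation modulo $p$ shows that $p$ divides $c_p$. Hence $c=0$, a contradiction. ∎

### C. The Optimal Memory

**Theorem 14 (Memory lower bound).** For all sufficiently large $L$ there is a $q$ such that, for any weights, no local rule with memory $m\le\ln L/\ln\ln L$ succeeds on $\mathcal S_q$.

*Proof.* Let $\mathcal P$ be the set of primes up to $L/2$, and put
$$n_0=|\mathcal P|,\qquad H=n_0L^m,\qquad K=8(4m^2+2)\,6^m\,(m+1)!.$$
We show that, if $q$ is large enough in terms of $m$ and $L$ alone, success implies
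$$2^{n_0}\le(H+1)^K.\tag{8}$$
Given a successful rule, take $\phi$ from Lemma 12 and fix $x,y$ from Lemma 13. For nonzero $c\in\{-1,0,1\}^{\mathcal P}$, let $\Delta_c=\sum_pc_p\phi(\mu_p)$, which is nonzero.

*Step 1: types of transitions.* The local data of $u_j$ and $u'_j$ involve only the labels $t_j$ and $t_{j+1}$. For a list of nodes of some $A_T$, let its *support* $\Lambda$ be the set of all such labels. Its *pattern* is its list of local data with each label replaced by its rank in $\Lambda$.

The pattern of a list of $m+1$ nodes is determined by:

- a permutation that sorts the nodes by index;
- whether each successive difference of sorted indices is $0$, $1$ or larger;
- whether each node is a $u_j$ or a $u'_j$;
- whether the least index is $1$, and whether the greatest is $p$.

Over all $p$ and $T$, there are thus at most $8\cdot6^m(m+1)!$ such patterns. The same bound holds for lists of $m$ nodes.

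A pattern $\alpha$ of length $m+1$ and a support $\Lambda$ of the right size determine an input $\omega$ for a step inside $A_T$. Let $r_\alpha(\Lambda)=r(\omega)$.

A pattern $\beta$ of length $m$ and a support $\Lambda$ determine local data $D_1,\dots,D_m$. Rank all $s'\in\mathcal S_q$ by increasing $r(D_1,\dots,D_m,s',\sigma_0(s'))$, breaking ties in a fixed order. Call the first $4m^2+1$ strategies the *shortlist* of $(\beta,\Lambda)$. For $\alpha=(\beta,j)$ with $j\le4m^2+1$, let $r_\alpha(\Lambda)$ be the resistance of the $j$-th strategy.

We call both kinds of $\alpha$ *types*. There are at most $K$ types, and each has supports of a fixed size at most $2m+2$.

*Step 2: removing the labels.* Give a real number $r$ the color
$$\Big(\big\lfloor2H\cdot\operatorname{frac}\big(r/(2\Delta_c)\big)\big\rfloor\Big)_{c\ne0},$$
where $\operatorname{frac}$ is the fractional part. Give $\infty$ a color of its own. Color each $\Lambda\subseteq\{3,\dots,q\}$ of size at most $2m+2$ by the colors of all the numbers $r_\alpha(\Lambda)$.

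The number of colors is bounded in terms of $m$ and $L$. Apply Ramsey's theorem once for each size of support. If $q$ is large enough, we obtain a set $U$ of any prescribed size such that, for $\Lambda\subseteq U$, the color of $r_\alpha(\Lambda)$ depends only on $\alpha$.

*Step 3: controlling the last step.* Call $T\subseteq U$ *free* if no shortlist of a pair $(\beta,\Lambda)$ with $\Lambda\subseteq T$ uses a label in $T\setminus\Lambda$.

Draw $p$ labels from $U$ without replacement. A shortlist uses at most $8m^2+2$ labels. Take a union bound over the pattern, the set of draws forming $\Lambda$, and one further draw. The drawn set fails to be free with probability at most
$$\frac{K\,2^p\,p\,(8m^2+2)}{|U|-p}.$$
So if $|U|$ is large in terms of $m$ and $L$, there is a free set $T_p$ of size $p$ for every $p\in\mathcal P$.

Choose an escape of least resistance from $A_{T_p}$ that repeats no history state. It has at most $(2p)^m\le L^m$ steps. Let $(\beta,\Lambda)$ describe the history before its last step.

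By freeness, a shortlisted strategy that lies in $A_{T_p}$ has both labels in $\Lambda$. There are at most $|\Lambda|^2\le4m^2$ such strategies. The shortlist therefore contains a cheapest strategy outside $A_{T_p}$, and the last step has resistance $r_{(\beta,j)}(\Lambda)$ for some $j$.

By Lemma 12, $\phi(\mu_p)$ is thus a sum of at most $L^m$ finite terms $r_\alpha(\Lambda)$ with $\Lambda\subseteq U$.

*Step 4: counting.* For each $p$, form the vector that counts these terms by type. Every subset sum of the $n_0$ vectors has entries in $\{0,\dots,H\}$. If (8) fails, two distinct subsets of $\mathcal P$ have the same sum. Let $c\ne0$ be the difference of their indicator vectors.

Pairing terms of equal type writes $\Delta_c$ as a sum of at most $H$ differences $r_\alpha(\Lambda)-r_\alpha(\Lambda')$. By Step 2, each difference divided by $2\Delta_c$ is at distance less than $1/(2H)$ from an integer. Their sum is then at distance less than $1/2$ from an integer. But it equals $\Delta_c/(2\Delta_c)=1/2$. This contradiction proves (8).

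Finally, let $\lambda=\ln L$. Since $H+1\le L^{m+1}$, inequality (8) gives $n_0\le K(m+1)\log_2L$. Chebyshev's bound $n_0=\Omega(L/\ln L)$ then yields
$$m\ln m+c_1m\ge\lambda-2\ln\lambda$$
for an absolute constant $c_1$. If $m\le\lambda/\ln\lambda$, the left side is at most $\lambda-\lambda(\ln\ln\lambda-c_1)/\ln\lambda$. This is smaller than the right side for large $L$. It remains to take $q$ large enough for each of the finitely many such $m$. ∎

Theorems 10 and 14 together answer the question of Section I.

**Corollary 15 (Optimal memory).** Let $m^*(L)$ be the least $m$ such that, for every joint strategy space and all weights, some local rule with memory $m$ succeeds. Then
$$m^*(L)=(1+o(1))\frac{\ln L}{\ln\ln L}.$$

## VI. Conclusion

The sink equilibria with the largest cycle-based metric can be selected exactly with no information about the gap. The optimal memory for this task is asymptotic to $\ln L/\ln\ln L$. A known gap of fixed relative size reduces the memory to $O(\ln\ln L)$, so that information has a provable value.

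As in [1], the results assume exact payoffs and best responses and concern the limit $\epsilon\to0$. They give no bound on the training time, and the savings in memory are asymptotic. The lower bound uses three agents and strategy sets much larger than $L$. The optimal memory for two agents, and the optimal memory under a known gap, remain open.
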